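# A SHORT PROOF OF THE CORE THEOREM FOR LINEAR PROGRAMMING GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gamble and Pazgal defined a cooperative game whose players own the constraints of a linear program Max {cx | Ax ≤ b, x ≥ 0}. They proved that if b ≥ 0 and the program has an optimal solution, then the game is totally balanced and every optimal dual solution yields a core allocation. We give a shorter proof, with no restriction on the signs of A or c. If the duality theorem is granted, as it is in their paper, core membership takes a single chain of inequalities. One further paragraph proves the duality that is needed, so no result on linear inequalities or games is assumed. The same argument gives their extensions to upper bounds and homogeneous public constraints, provided each bounded variable appears in an owned constraint.

## 1. Introduction

Dual prices have long been used to divide the gains from a joint optimization problem. Shapley and Shubik [1972] identified the core of the assignment game with the optimal solutions of a dual program. Owen [1975] showed that a core allocation of a linear production game results when each player is paid the dual value of his resources. Related models were studied by Kalai and Zemel [1982], Samet and Zemel [1984] and Granot [1986].

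Gamble and Pazgal [1995], referred to below as GP, extended the assignment game to constraint matrices of arbitrary sign. Each row belongs to a player, and a coalition may use a variable only if it owns every row in which the variable appears. Their main result (GP Theorems 1 and 2) is that the game is totally balanced and that optimal dual solutions give core allocations, assuming a nonnegative right hand side and a finite optimum.

They prove balancedness by combining the optimal solutions of a balanced collection of coalitions. For core membership they fix a coalition, permute the matrix into block form and write down the dual of the coalition's program. They then check that a truncation of the given dual solution is feasible there, and invoke weak and strong duality. Restriction of the dual to a coalition is also the method of Vazirani [2023] for matching games with edge bounds.

In this paper we do without the coalition's dual program. We apply the original prices directly to the coalition's primal solution, and the rows of the other players drop out of the sum. This proves all the coalition inequalities at once. Efficiency follows by comparing coefficients in one affine identity, which we obtain by a short induction.

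The ingredients have clear precedents.

- The pricing idea is Owen's, and the chain of inequalities is that of weak duality. Du, Fang, Liu, Lu and Wu [2026, Theorem 1] use it in the same direct form for 0-1 matrices and a right hand side of ones.
- GP observe, in their balancedness proof, that the outsiders' rows vanish on a coalition's solutions.
- The identity is the classical affine Farkas lemma. Our induction adapts Bartl's [2012] proof of the homogeneous lemma. Its step of turning an inequality into an equation is close to an argument of Conforti, Di Summa and Zambelli [2007], presented in von Stengel [2022]. Working with affine functions avoids a separate passage from the homogeneous lemma to duality.

We claim no new principle. The contribution is a complete proof of the full theorem that needs fewer constructions and fewer outside results than any other we know.

Section 2 describes the game. Section 3 proves the main theorem and its extensions. Section 4 uses the same tools to recover GP's two sufficient conditions for every core allocation to come from the dual. Section 5 explains the connection with Owen's model.

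## 2. The Linear Programming Game

A *game* (N,v) consists of a finite set N of players and a real function v on its subsets with v(∅) = 0. For $w\in\mathbb R^N$ write $w(S)=\sum_{i\in S}w_i$. The vector w is *efficient* if w(N) = v(N). It is in the *core* if, in addition, w(S) ≥ v(S) for every S ⊆ N.

The game is *balanced* if $\sum_S\gamma_Sv(S)\le v(N)$ whenever the weights $\gamma_S\ge0$ satisfy $\sum_{S\ni i}\gamma_S=1$ for each player i. It is *totally balanced* if its restriction to every nonempty coalition is balanced.

### The Model

Let A be a real m × p matrix with rows $A_k$, let $b\in\mathbb R^m_+$ and let $c\in\mathbb R^p$. Objective vectors and multipliers are written as rows. Consider

$$\text{(P)}\qquad \text{Max}\,\{cx \mid Ax\le b,\ x\ge0\},$$

$$\text{(D)}\qquad \text{Min}\,\{yb \mid yA\ge c,\ y\ge0\}.$$

We assume throughout that (P) has a finite value.

The rows are partitioned among the players. Player i owns the set $m_i$, and $m_S=\bigcup_{i\in S}m_i$. Let $I_S$ be the set of indices j such that $a_{kj}=0$ for all $k\notin m_S$. The *linear programming game* is given by

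$$(\text{P}_S)\qquad v(S)=\text{Max}\,\{cx \mid A_kx\le b_k\ \ (k\in m_S),\quad x_j=0\ \ (j\notin I_S),\quad x\ge0\}.$$

By the definition of $I_S$,

$$A_kx=0\quad\text{whenever } x \text{ is feasible in }(\text{P}_S)\text{ and }k\notin m_S. \tag{1}$$

Since b ≥ 0, the origin is feasible in $(\text{P}_S)$, and by (1) every feasible solution of $(\text{P}_S)$ is feasible in (P). Hence 0 ≤ v(S) ≤ v(N) < ∞. Also v(∅) = 0, because the feasible set of $(\text{P}_\emptyset)$ is a cone. We never use attainment of the maxima defining v, so they may be read as suprema.

## 3. The Core of LP Games

We begin with the lemma that replaces the appeal to strong duality.

**Lemma 1:** *Let $f,g_1,\dots,g_r$ be affine functions on a real affine space E. Suppose that the system $g_1\ge0,\dots,g_r\ge0$ has a solution, and that f ≥ 0 at every solution. Then there are constants $\delta,\lambda_1,\dots,\lambda_r\ge0$ such that $f=\delta+\sum_k\lambda_kg_k$ on E.*

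**Proof:** We use induction on r, for all E at once. The case r = 0 holds because a nonnegative affine function is constant. If the first r − 1 inequalities already imply f ≥ 0, apply the induction hypothesis and put $\lambda_r=0$.

Otherwise some point q satisfies them and has f(q) < 0, which forces $g_r(q)<0$. The segment from q to a solution of the whole system meets the hyperplane $H=\{g_r=0\}$. So on H the first r − 1 inequalities have a solution and imply f ≥ 0. By induction there are $\delta,\lambda_1,\dots,\lambda_{r-1}\ge0$ such that

$$h=f-\delta-\sum_{k<r}\lambda_kg_k$$

vanishes on H. An affine function vanishing on H is a multiple of $g_r$, so $h=\lambda_rg_r$. Finally $\lambda_r>0$, since $h(q)\le f(q)<0$ and $g_r(q)<0$. Q.E.D.

**Theorem 2:** *Suppose that b ≥ 0 and (P) has a finite value. Then (D) has an optimal solution and its value is v(N). For every optimal solution y of (D), the allocation*

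$$w_i=\sum_{k\in m_i}y_kb_k\qquad(i\in N)$$

*is in the core of (N,v).*

**Proof:** Let y be any feasible solution of (D), and define w as above. For every x feasible in $(\text{P}_S)$, (1) gives

$$cx\ \le\ yAx\ =\ \sum_{k\in m_S}y_kA_kx\ \le\ \sum_{k\in m_S}y_kb_k\ =\ w(S). \tag{2}$$

Thus v(S) ≤ w(S) for all S, and in particular v(N) ≤ w(N) = yb.

The constraints of (P) imply v(N) − cx ≥ 0. By Lemma 1 there are a number δ ≥ 0 and vectors $y^0,s\ge0$ with

$$v(N)-cx=\delta+y^0(b-Ax)+sx\qquad\text{for all }x\in\mathbb R^p.$$

Comparing coefficients gives $y^0A=c+s\ge c$ and $y^0b=v(N)-\delta\le v(N)$. So the minimum in (D) is attained and equals v(N), and w is efficient for every optimal y. Q.E.D.

**Corollary 3:** *Under the same assumptions, (N,v) is totally balanced.*

**Proof:** The restriction of v to a nonempty coalition T is the linear programming game on the rows $m_T$ and the columns $I_T$. Its value is finite, so by Theorem 2 it has a core allocation w. For any balancing weights on T,

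$$\sum_S\gamma_Sv(S)\le\sum_S\gamma_Sw(S)=w(T)=v(T).$$

Q.E.D.

This completes the proof of GP Theorems 1 and 2.

**Some remarks:**

1. A reader who takes strong duality as known can omit Lemma 1 and the second paragraph of the proof of Theorem 2. Only (1) and (2) remain.

2. With one player, Theorem 2 is exactly strong duality for (P). Every proof of the theorem must therefore quote or establish that fact.

3. The cost game of Min {cx | Ax ≤ b, x ≥ 0} is covered by replacing c with −c and reversing the signs of the values and allocations.

4. Some owned rows may be equations, provided that every $(\text{P}_S)$ is feasible. This holds, for example, when the equations have right hand side zero. Their multipliers are unrestricted in sign, but (2) survives because $A_kx=b_k$ for each equation in $m_S$. For efficiency, enter each equation in Lemma 1 as two inequalities.

   GP state this extension without the proviso, giving infeasible coalitions the value zero. In that form it fails. Maximize −x, and let each of two players own a copy of the constraint x = 1. Then v({1}) = v({2}) = 0 and v(N) = −1, so the core is empty.

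We now treat upper bounds and public constraints together. Let B be a real matrix, let U be a set of column indices, and let $u_j\ge0$ for j ∈ U. Add the constraints

$$Bx\le0,\qquad x_j\le u_j\quad(j\in U)$$

to (P) and to every $(\text{P}_S)$. Nobody owns them, and $I_S$ is still determined by A alone. Only the enlarged program is now required to have a finite value. Its dual is

$$(\text{D}')\qquad\text{Min}\,\Big\{yb+\sum_{j\in U}z_ju_j\ \Big|\ yA+eB+z\ge c,\quad y,e,z\ge0,\quad z_j=0\ \ (j\notin U)\Big\}.$$

The next statement contains GP Theorems 3 and 4 and the comment that combines them.

**Theorem 4:** *Suppose that b, u ≥ 0, that the enlarged program has a finite value, and that each $x_j$ with j ∈ U appears in some row of A. Let (y,e,z) be optimal in (D′). Pay $y_kb_k$ to the owner of row k. For j ∈ U, divide $z_ju_j$ into arbitrary nonnegative shares among the owners of the rows of A in which $x_j$ appears. The resulting allocation w is in the core.*

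**Proof:** If $j\in U\cap I_S$, all of $z_ju_j$ is paid to members of S. So for every x feasible for S,

$$cx\ \le\ yAx+eBx+zx\ \le\ \sum_{k\in m_S}y_kb_k+\sum_{j\in U\cap I_S}z_ju_j\ \le\ w(S).$$

The total w(N) is the value of (D′). Theorem 2, applied with one player owning all rows of the enlarged program, shows that this value is attained and equals v(N). Q.E.D.

## 4. Equivalence of the Core and Optimal Dual Solutions

GP give two conditions under which the converse holds (GP Theorems 5 and 7). They prove the second through three auxiliary programs, by a method they credit to Samet and Zemel [1984]. We keep their idea of maximizing (c − wA)x, and Lemma 1 then makes the auxiliary duals unnecessary.

**Theorem 5:** *Suppose that each player owns one row, b is the vector **1** of ones, there are no upper bounds, and the program has a finite value.*

*(a) If A is a 0-1 matrix and there are no public constraints, the core is the set of optimal solutions of (D).*

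*(b) Suppose that A ≥ 0 and that every linear objective has a maximizer x over $\{Ax\le\mathbf 1,\ Bx\le0,\ x\ge0\}$ with Ax integral. Then w is in the core if and only if (w,e,0) is optimal in (D′) for some e.*

**Proof:** Optimal dual solutions give core allocations by Theorems 2 and 4. Conversely, let w be in the core. Then $w_i\ge v(\{i\})\ge0$ and $w\mathbf 1=v(N)$, so it remains to check the dual constraints that involve c.

Suppose that x is feasible for N and that Ax is the indicator vector of a coalition S. Since A and x are nonnegative, x uses no variable that appears in a row outside S. Hence x is feasible for S, and

$$cx\le v(S)\le w(S)=wAx. \tag{3}$$

In case (a), (3) applies to each unit vector and gives wA ≥ c.

In case (b), (3) applies to a maximizer of (c − wA)x. Thus (wA − c)x ≥ 0 on the whole feasible set, and Lemma 1 gives an identity

$$(wA-c)x=\delta+y(\mathbf 1-Ax)-eBx+sx,\qquad \delta,y,e,s\ge0.$$

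Setting x = 0 shows that δ = 0 and y = 0. Therefore wA + eB = c + s ≥ c. Q.E.D.

## 5. Production Games

We close by explaining why the signs in A cause no difficulty. Return to the model of Section 2. Let $b^S$ agree with b on $m_S$ and be zero elsewhere, and define a game of Owen's type by

$$\bar v(S)=\text{Max}\,\{cx\mid Ax\le b^S,\ x\ge0\}.$$

GP note that $v=\bar v$ when A ≥ 0, and that this identification breaks down when A has negative entries. For example, maximize x where player 1 owns −x ≤ 0 and player 2 owns x ≤ 1. Then v({2}) = 0 while $\bar v(\{2\})=1$.

Equality of the games is not needed, however. By (1), every x feasible in $(\text{P}_S)$ satisfies $Ax\le b^S$. So for every A we have $v\le\bar v$ and $v(N)=\bar v(N)$, and therefore

$$\text{Core}(N,\bar v)\subseteq\text{Core}(N,v).$$

The chain (2) is Owen's pricing argument carried through this inclusion.
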